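\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{ATheorem}{Theorem}
\newtheorem{ALemma}{Lemma}
\renewcommand{\theATheorem}{A.\arabic{ATheorem}}
\renewcommand{\theALemma}{A.\arabic{ALemma}}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}

\begin{document}

\centerline{\Large\bf Sharp bounds for the effect of dependence}
\smallskip
\centerline{\Large\bf in queues and risk processes}
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:}
We consider a stable single server queue, or the dual risk process, driven by i.i.d.\ pairs of inter-arrival times and service requirements. We compare its waiting time tail, or ruin probability, $\psi(u)$ with the tail $\psi_\perp(u)$ of the independent model with the same marginals. For any dependence within a pair we prove that $\psi(u)\le2\sqrt{\psi_\perp(u)}$, where the constant is best possible for every $u>0$. At $u=0$ the closure of the set of possible values is exactly the quarter disc $\psi(0)^2+(1-\psi_\perp(0))^2\le1$. If both components increase with a common factor, then $1-\psi(u)\ge(1-\psi_\perp(u))^2$ for all $u$, and this is sharp at every point. If they move in opposite directions, $\psi$ and $\psi_\perp$ exchange roles. We also treat quadrant dependence; its negative form can reduce the ruin probability by an unbounded factor. All examples can be taken bivariate matrix-exponential, with any prescribed load below one.

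\section{Introduction}

This paper is about the single server queue in which the service requirement $B$ of a customer may depend on the time $A$ until the next arrival. The dual model is the Sparre Andersen risk process in which a claim may depend on the preceding inter-claim time. The marginals of $A$ and $B$ are usually much better known than their joint distribution, so one often computes as if they were independent. We ask how wrong the resulting delay probability or ruin probability can be.

The direction of the error is understood in an averaged sense. M\"uller \cite{Mu}, extending a result of Chao \cite{Ch}, showed that more positive dependence makes the waiting time smaller in the increasing convex order. Badila, Boxma and Resing \cite{BBR} determined the waiting time distribution when $(A,B)$ is bivariate matrix-exponential in the sense of \cite{BN}. They also compared positively correlated, independent and negatively correlated mixed Erlang pairs. The increments are then ordered in the convex order, and hence the waiting times in the increasing convex order. In the negative case this uses a symmetric mixing distribution.

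Such an ordering compares integrated tails. It does not compare the ruin probabilities at a given capital, or the percentiles which are tabulated in \cite{BBR}. The numerical results there do suggest that the tails themselves are ordered, as the same authors point out in \cite{BBR2}. In the risk literature, Albrecher and Teugels \cite{AT} describe the ruin probability for large capital under a general copula. For a single increment with given marginals, sharp tail bounds go back to Makarov \cite{Ma} and R\"uschendorf \cite{Ru}. We are not aware of earlier distribution-free bounds which compare the dependent and the independent ruin probability at the same capital.

Write $\psi$ and $\psi_\perp$ for these two ruin functions. Our \emph{main results} are as follows.
\begin{itemize}
\item[(i)] For arbitrary dependence, $\psi(0)^2+(1-\psi_\perp(0))^2\le1$, and every point of this quarter disc can be approached. For $u>0$ we have $\psi(u)\le2\sqrt{\psi_\perp(u)}$, and $2$ is optimal.
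\item[(ii)] Suppose that $A$ and $B$ increase with a common factor and are otherwise independent, as in the positively correlated examples of \cite{BBR}. Then the waiting time is stochastically smaller than the maximum of \emph{two} independent copies of the waiting time of the independent model. For a factor that acts in opposite directions, the two models exchange roles. Both statements are sharp at every probability level.
\item[(iii)] Under positive quadrant dependence, $1-\psi(0)\ge(1-\psi_\perp(0))^{e}$, and the exponent $e$ is optimal. For $u>0$ our bound loses a logarithm. Under negative quadrant dependence, the largest possible $\psi_\perp(0)$ is asymptotic to $\psi(0)\log(1/\psi(0))$, in the sense that the upper limit of their ratio is $1$ as $\psi(0)\to0$.
\item[(iv)] The ordering of \cite{BBR} for negatively correlated pairs cannot be strengthened to the usual stochastic order, even within the symmetric mixed Erlang family for which it was proved.
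\end{itemize}
Thus the known convex orderings do not extend to tails, and (ii) determines the worst possible failure in common factor models.

Section \ref{S2} describes the model and treats arbitrary dependence. Common factors are the subject of Section \ref{S3}, and quadrant dependence of Section \ref{S4}. Section \ref{S5} contains the examples that prove sharpness, and result (iv). Two classical theorems and the technical proofs are collected in the Appendix.

\section{Model description and bounds for arbitrary dependence}\label{S2}

Let $(A_i,B_i)$, $i\ge1$, be i.i.d.\ copies of a non-negative pair $(A,B)$ with $\E B<\E A<\infty$. We absorb the speed of the server, or the premium rate, into $A$. The load is $\rho=\E B/\E A$. Put
\[
S_n=\sum_{i=1}^n(B_i-A_i),\qquad W=\sup_{n\ge0}S_n,\qquad \psi(u)=\prob(W>u),\quad u\ge0.
\]
Then $W$ has the steady-state waiting time distribution, and $\psi(u)$ is the ordinary ruin probability with initial capital $u$ (cf.\ \cite{BBR}, Section 4).

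Let $(A^\perp,B^\perp)$ have independent components with the same marginals as $(A,B)$. All quantities of this \emph{independent model} carry the symbol $\perp$. We shall often use
\[
\Lambda(u):=\sum_{n\ge1}\frac1n\prob(S_n>u).
\]
By the identity of Sparre Andersen and Spitzer (Theorem \ref{A1}),
\begin{equation}\label{SA}
1-\psi(0)=e^{-\Lambda(0)}.
\end{equation}

\begin{Theorem}\label{T1}
Whatever the dependence between $A$ and $B$,
\begin{equation}\label{circle}
\psi(0)^2+\bigl(1-\psi_\perp(0)\bigr)^2\le1,
\end{equation}
and
\begin{equation}\label{root}
\psi(u)\le2\sqrt{\psi_\perp(u)},\qquad u\ge0.
\end{equation}
\end{Theorem}

\begin{proof}
Group the customers two by two and exchange their inter-arrival times:
\[
S_n'=\sum_{i=1}^n(B_{2i-1}-A_{2i}),\qquad S_n''=\sum_{i=1}^n(B_{2i}-A_{2i-1}).
\]
Each of these processes is distributed as $(S_n^\perp)$, and
\begin{equation}\label{split}
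S_{2n}=S_n'+S_n''.
\end{equation}
In particular, $\prob(S_{2n}>0)\le2\prob(S_n^\perp>0)$.

Let $\tau=\inf\{n:S_n>0\}$ and $g(z)=\E[z^\tau;\tau<\infty]$. Multiply the identities of Theorem \ref{A1} for $z=1$ and $z=-1$, both with $s=0$. The odd terms cancel, so
\[
(1-g(1))(1-g(-1))=\exp\Bigl(-\sum_{n\ge1}\frac{\prob(S_{2n}>0)}n\Bigr)
\ge e^{-2\Lambda_\perp(0)}=(1-\psi_\perp(0))^2.
\]
Since $g(1)=\psi(0)$ and $g(-1)\ge-\psi(0)$, the left-hand side is at most $1-\psi(0)^2$. This proves \eqref{circle}.

Next let $\tau_u=\inf\{n:S_n>u\}$. Let $p_0$ and $p_1$ be the probabilities that $\tau_u$ is finite and even, respectively finite and odd, so that $p_0+p_1=\psi(u)$. After time $\tau_u$, wait until the walk has again gained more than $u$. By the strong Markov property, the two passages are both completed, with durations of equal parity, with probability $p_0^2+p_1^2$. In that case the walk exceeds $2u$ at an even time, and by \eqref{split} one of $S'$, $S''$ exceeds $u$. Hence
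\[
\tfrac12\psi(u)^2\le p_0^2+p_1^2\le2\psi_\perp(u).\qedhere
\]
\end{proof}

\begin{remark}
A capital that gives ruin probability $\alpha^2/4$ in the independent model therefore guarantees the level $\alpha$ under every dependence structure. At $u=0$, \eqref{circle} gives the better bound $\psi(0)\le\sqrt{2\psi_\perp(0)}$. The difference is real: Example 2 in Section \ref{S5} shows that for $u>0$ nothing is wasted in the parity argument.
\end{remark}

\section{Dependence through a common factor}\label{S3}

\begin{Definition}
Suppose that $(A,B)$ is distributed as $(a(\Theta,U),b(\Theta,V))$, where $\Theta$ is a real random variable, $U$ and $V$ are random elements, and the three are independent. The pair has a \emph{positive common factor} if $a$ and $b$ are non-decreasing in their first argument. It has a \emph{negative common factor} if one of them is non-decreasing and the other non-increasing in that argument.
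\end{Definition}

A pair in which $B$ is stochastically increasing in $A$ has a positive common factor: take $\Theta=A$ and let $b$ be the conditional quantile function. The bivariate Gamma distributions in \cite{BBR}, Section 5, have one too. The mixed Erlang pairs compared in that section are
\begin{equation}\label{erlang}
\begin{aligned}
(A,B)_+&=\bigl(\mathrm{Erlang}(M,\lambda),\ \mathrm{Erlang}(M,\mu)\bigr),\\
(A,B)_-&=\bigl(\mathrm{Erlang}(M,\lambda),\ \mathrm{Erlang}(K+1-M,\mu)\bigr),
\end{aligned}
\end{equation}
with components that are independent given the random order $M\in\{1,\dots,K\}$. Here $M$ is a positive, respectively negative, common factor.

\begin{Theorem}\label{T2}
If $(A,B)$ has a positive common factor, then
\begin{equation}\label{pos}
1-\psi(u)\ge\bigl(1-\psi_\perp(u)\bigr)^2,\qquad u\ge0.
\end{equation}
If $(A,B)$ has a negative common factor, then
\begin{equation}\label{neg}
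1-\psi_\perp(u)\ge\bigl(1-\psi(u)\bigr)^2,\qquad u\ge0.
\end{equation}
\end{Theorem}

In particular, $\psi\le2\psi_\perp$ in the first case and $\psi_\perp\le2\psi$ in the second.

We need an inequality for random signs. The summation by parts and the reflection in its proof are those of Kahane's contraction principle (\cite{LT}, Theorem 4.4). Monotonicity allows us to replace the factor $2$ of that principle by a joint probability. Products of vectors are taken coordinatewise.

\begin{Lemma}\label{Lsign}
Let $f:\mathbb R^n\to\mathbb R$ be convex and non-decreasing in each coordinate. Let $m,d,D\in\mathbb R^n$ with $|d_i|\le|D_i|$ for all $i$, and let $\varepsilon$ be uniform on $\{-1,1\}^n$. Then, for every $u$,
\[
\prob\bigl(f(m+\varepsilon d)\le u\bigr)\ge\prob\bigl(f(m+\varepsilon D)\le u,\ f(m-\varepsilon D)\le u\bigr).
\]
\end{Lemma}

\begin{proof}
Neither side depends on the signs of the $d_i$ and $D_i$. After relabelling the coordinates we may thus assume that $D_i\ge0$ and $d_i=\theta_iD_i$, where
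\[
1=:\theta_0\ge\theta_1\ge\dots\ge\theta_n\ge\theta_{n+1}:=0.
\]
With $z_k=m+(\varepsilon_1D_1,\dots,\varepsilon_kD_k,0,\dots,0)$ we have the convex combination
\begin{equation}\label{abel}
m+\varepsilon d=\sum_{k=0}^n(\theta_k-\theta_{k+1})z_k.
\end{equation}
Let $\kappa$ be the first $k\in\{0,\dots,n\}$ with $f(z_k)>u$, and put $\kappa=n$ if there is none. Write $\varepsilon^{[k]}$ for $\varepsilon$ with all signs after position $k$ reversed. The function $g(\varepsilon)=1_{\{f(m+\varepsilon D)\le u\}}$ is non-increasing in each sign.

Suppose that $g(\varepsilon)=g(\varepsilon^{[\kappa]})=1$. Since $z_\kappa$ is the midpoint of $m+\varepsilon D$ and $m+\varepsilon^{[\kappa]}D$, we get $f(z_\kappa)\le u$. By the definition of $\kappa$, this forces $f(z_k)\le u$ for all $k$, and then $f(m+\varepsilon d)\le u$ by \eqref{abel}. So if we set
\[
I_k=\E\bigl[g(\varepsilon)\,g(\varepsilon^{[\kappa\wedge k]})\bigr],
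\]
the left-hand side in the lemma is at least $I_n$. The right-hand side equals $I_0$. It remains to show that $I_k\ge I_{k-1}$.

The two integrands agree on $\{\kappa<k\}$, and this event is determined by $\varepsilon_1,\dots,\varepsilon_{k-1}$. On its complement, fix all signs except $\varepsilon_k$. Then
\[
g(\varepsilon)=g_1(\varepsilon_k),\qquad g(\varepsilon^{[k]})=g_2(\varepsilon_k),\qquad g(\varepsilon^{[k-1]})=g_2(-\varepsilon_k),
\]
with $g_1$ and $g_2$ non-increasing. Averaged over $\varepsilon_k$, the difference of the integrands is
\[
\tfrac12\bigl(g_1(1)-g_1(-1)\bigr)\bigl(g_2(1)-g_2(-1)\bigr)\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We apply the lemma to the compound Poisson representation of the maximum, because there the two events on its right-hand side become positively correlated.

Fix $r\ge1$ and let $N_1,\dots,N_r$ be independent Poisson variables with $\E N_n=1/n$. Take disjoint blocks of indices, $N_n$ of them of size $n$, and put
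\[
f(y)=\sum_{\text{blocks }J}\Bigl(\sum_{i\in J}y_i\Bigr)^+.
\]
This function is convex and non-decreasing. Suppose that the $y_i$ are i.i.d.\ with negative mean, and independent of the blocks. By Theorem \ref{A1}, as $r\to\infty$ the variable $f(y)$ increases to a copy of the maximum of the random walk with these steps. Hence $\prob(f(y)\le u)$ converges to the probability that this maximum is at most $u$.

Give each index $i$ its own variables $\Theta_i^+,\Theta_i^-,U_i,V_i,\varepsilon_i$, all independent. Here $\Theta_i^\pm$ are copies of $\Theta$, $U_i$ and $V_i$ are copies of $U$ and $V$, and $\varepsilon_i$ is a fair sign. Put $a_i^\pm=a(\Theta_i^\pm,U_i)$, $b_i^\pm=b(\Theta_i^\pm,V_i)$ and
\[
\alpha_i=\frac{a_i^+-a_i^-}2,\qquad\beta_i=\frac{b_i^+-b_i^-}2,\qquad m_i=\frac{b_i^++b_i^--a_i^+-a_i^-}2.
\]
Then
\begin{align*}
m_i+\varepsilon_i(\beta_i-\alpha_i)&=b_i^{\varepsilon_i}-a_i^{\varepsilon_i}\ \stackrel d=\ B-A,\\
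m_i+\varepsilon_i(\beta_i+\alpha_i)&=b_i^{\varepsilon_i}-a_i^{-\varepsilon_i}\ \stackrel d=\ B^\perp-A^\perp.
\end{align*}
For a positive common factor $\alpha_i\beta_i\ge0$, and we take $d=\beta-\alpha$, $D=\beta+\alpha$. For a negative one $\alpha_i\beta_i\le0$, and we take $d=\beta+\alpha$, $D=\beta-\alpha$. In both cases $|d_i|\le|D_i|$.

Let $Z=f(m+\varepsilon D)$ and $Z'=f(m-\varepsilon D)$; these have the same distribution. The blocks, marked with their variables, form a Poisson process, and both $Z$ and $Z'$ are sums of non-negative terms over its points. Apply Lemma \ref{Lsign} conditionally on everything but the signs, and then the Harris inequality (Theorem \ref{A2}):
\[
\prob\bigl(f(m+\varepsilon d)\le u\bigr)\ge\prob(Z\le u,\ Z'\le u)\ge\prob(Z\le u)^2.
\]
Letting $r\to\infty$ gives \eqref{pos} in the first case and \eqref{neg} in the second.
\end{proof}

\begin{remark}
Let $\Psi(u)$ be the tail of the steady-state workload. By Theorem 2 of \cite{BBR}, $\Psi(u)=\rho\,\E\psi(u-B^{res})$, where $\psi=1$ on the negative half-line. The residual service requirement $B^{res}$ involves only the marginal of $B$. Hence \eqref{root} and Jensen's inequality give $\Psi\le2\sqrt{\rho\Psi_\perp}$ for arbitrary dependence. Likewise $\Psi\le2\Psi_\perp$ for a positive common factor, and $\Psi_\perp\le2\Psi$ for a negative one.
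\end{remark}

\section{Quadrant dependence}\label{S4}

Following Lehmann \cite{Le}, we call $(A,B)$ \emph{positively quadrant dependent} (PQD) if
\[
\prob(A\le s,\ B>t)\le\prob(A\le s)\,\prob(B>t)\qquad\text{for all }s,t.
\]
It is \emph{negatively quadrant dependent} (NQD) if the reverse inequality holds. A common factor implies quadrant dependence of the same sign. Both properties are preserved when independent pairs are added (\cite{Le}, Theorem 1; see also \cite{Tc}). Below, $z\log(e/z)$ and $z/\log(e/z)$ are read as $0$ at $z=0$.

\begin{Theorem}\label{T3}
If $(A,B)$ is PQD, then
\begin{equation}\label{pqd0}
1-\psi(0)\ge\bigl(1-\psi_\perp(0)\bigr)^e
\end{equation}
and
\begin{equation}\label{pqdu}
\frac{\psi(u)}{\log(e/\psi(u))}\le-e\log\bigl(1-\psi_\perp(u)\bigr),\qquad u\ge0.
\end{equation}
If $(A,B)$ is NQD, then
\begin{equation}\label{nqd}
\psi_\perp(0)\le\psi(0)\log\frac e{\psi(0)}-24\log\bigl(1-\psi(0)\bigr).
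\end{equation}
\end{Theorem}

We first consider a single increment. The constant $e$ and the logarithmic majorant below are analogous to those in Kemperman's tail comparison under the increasing convex order (\cite{SW}, Ch.~25).

\begin{Lemma}\label{Lone}
Let $(A,B)$ be a real random pair, $p=\prob(B>A)$ and $q=\prob(B^\perp>A^\perp)$.
\begin{itemize}
\item[a)] If the pair is PQD, then $p\le eq$.
\item[b)] If it is NQD, then $q\le p\log(e/p)$ and $\prob(B_1^\perp+B_2^\perp>A_1^\perp+A_2^\perp)\le8p$.
\end{itemize}
\end{Lemma}

\begin{proof}
Let $X$ and $Y$ be the probability integral transforms of $A$ and $-B$, randomized independently at atoms. They are uniform on $(0,1)$, and $A=a(X)$, $B=b(Y)$ with $a$ non-decreasing and $b$ non-increasing. Moreover,
\[
\prob(X\le x,\ Y\le y)=\E\bigl[\prob(X\le x\mid A)\,\prob(Y\le y\mid B)\bigr].
\]
The first factor is non-increasing in $A$ and the second non-decreasing in $B$, so both are mixtures of indicators of half-lines. The expectation is therefore at most $xy$ for a PQD pair, and at least $xy$ for an NQD pair.

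The set $\mathcal D=\{(x,y)\in(0,1)^2:b(y)>a(x)\}$ is closed under decreasing either coordinate. Its area is $q$, and $\prob((X,Y)\in\mathcal D)=p$.

a) Let $h(t)$ be the length of the section of $\mathcal D$ at $x=t$. If $(x,y)\in\mathcal D$ and $x/e\le t\le x$, then $x\le et$ and $y\le h(t)$. Hence
\[
1_{\mathcal D}(x,y)\le\int_0^11_{\{x\le et,\ y\le h(t)\}}\frac{{\rm d}t}t.
\]
Taking expectations at $(X,Y)$ gives $p\le e\int_0^1h(t)\,{\rm d}t=eq$.

b) If $(x,y)\in\mathcal D$, then $xy\le\prob(X\le x,Y\le y)\le p$. So $\mathcal D$ lies in the set $\{xy\le p\}$, whose area is $p\log(e/p)$.

For the last claim, write $A_i^\perp=a(X_i)$ and $B_i^\perp=b(Y_i)$ with four independent uniforms. The event in question implies that $\max B_i^\perp>\max A_i^\perp$ or $\min B_i^\perp>\min A_i^\perp$. The first alternative implies $\max X_i\cdot\min Y_i\le p$, which has probability at most $2p\,\E[1/\max X_i]=4p$. The second is symmetric.
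\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
In the PQD case, apply Lemma \ref{Lone} a) to $(u+\sum_{i\le n}A_i,\ \sum_{i\le n}B_i)$. This gives $\Lambda(u)\le e\Lambda_\perp(u)$. Now \eqref{pqd0} follows from \eqref{SA}, and \eqref{pqdu} from Lemma \ref{A3}.

In the NQD case put $p_n=\prob(S_n>0)$ and $q_n=\prob(S_n^\perp>0)$. We have $p_1\le\psi(0)$, and $z\log(e/z)$ increases on $[0,1]$. So Lemma \ref{Lone} b), applied to the partial sums, gives
\[
q_1\le\psi(0)\log\frac e{\psi(0)},\qquad q_{2n}\le8p_n.
\]
The even terms of $\Lambda_\perp(0)=\sum q_n/n$ thus add up to at most $4\Lambda(0)$.

Write each odd $n\ge3$ as $i+j+k$, with odd positive parts that differ by at most $2$. If three block sums have a positive total, then some two of them have a positive total. Hence $q_n\le q_{i+j}+q_{i+k}+q_{j+k}$. We count how often an even index occurs on the right as $n$ varies. For odd $l$, the index $2l$ arises only from the triples $(l-2,l,l)$, $(l,l,l)$ and $(l,l,l+2)$, so at most five times. The index $2l+2$ arises only from $(l,l,l+2)$ and $(l,l+2,l+2)$, so four times. All these indices are smaller than $n$. The odd terms with $n\ge3$ therefore add up to at most $20\Lambda(0)$.

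Since $\psi_\perp(0)\le\Lambda_\perp(0)$ and $\Lambda(0)=-\log(1-\psi(0))$, we obtain \eqref{nqd}.
\end{proof}

\section{Examples and sharpness of the bounds}\label{S5}

By an \emph{Erlang mixture} we mean a finite mixture of pairs of independent Erlang variables. Its joint transform is rational, so it belongs to the class analyzed in \cite{BBR}. For given $u$ and $\rho$, we call $(x,y)\in[0,1]^2$ \emph{attainable} if it is a limit of points $(\psi_\perp(u),\psi(u))$ that come from Erlang mixtures with load $\rho$.

\begin{Theorem}\label{T4}
Fix $u\ge0$ and $\rho\in(0,1)$. The following hold within the Erlang mixtures with load $\rho$.
\begin{itemize}
\item[a)] Every point with $(1-x)^2+y^2\le1$ is attainable.
\item[b)] If $u>0$, the supremum of $\psi(u)/\sqrt{\psi_\perp(u)}$ equals $2$.
\item[c)] Every point with $1-y\ge(1-x)^2$ is attainable by pairs with a positive common factor. Every point with $1-x=(1-y)^2$ is attainable by pairs with a negative common factor.
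\item[d)] For every $c<e$ there is a PQD pair with $\psi(u)>c\,\psi_\perp(u)$.
\item[e)] There is a sequence of NQD pairs with $\psi(u)\to0$ and $\psi_\perp(u)\ge(1-o(1))\,\psi(u)\log(1/\psi(u))$.
\end{itemize}
\end{Theorem}

Parts a) and c) show that \eqref{circle} and \eqref{pos} describe the attainable sets exactly. Part d) shows that the exponent in \eqref{pqd0} cannot be lowered, because $1-(1-x)^c\le cx$ for $c\ge1$. Part e) shows that the leading term of \eqref{nqd} is sharp.

It is convenient to allow infinite values in the constructions. A \emph{template} is a finitely supported pair with
\[
A\in\mathbb R\cup\{+\infty\},\qquad B\in\mathbb R\cup\{-\infty\},\qquad\prob(A=+\infty)>0.
\]
Its two random walks stay at $-\infty$ after their first infinite step. The ruin functions and the four dependence properties are defined as before.

\begin{Lemma}\label{Lapprox}
Formula \eqref{SA} holds for both walks of a template. For all $u\ge0$ and $\rho\in(0,1)$, the point $(\psi_\perp(u),\psi(u))$ of a template is attainable. If the template has a positive or negative common factor, or is PQD or NQD, the approximating Erlang mixtures can be chosen with the same property.
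\end{Lemma}

The proof is given in the Appendix. In all examples but the second, the finite values are integers, so both ruin functions are constant on $[0,1)$. Multiplying $A$ and $B$ by a constant larger than $u$ then transfers the values at $0$ to the level $u$. In Example 2 we multiply by $u/8$. Theorem \ref{T4} therefore follows from Lemma \ref{Lapprox} and the five examples below.

\medskip
\noindent\textbf{Example 1: the quarter disc, and a positive common factor.}
Let $X$ be uniform on $\{1,\dots,k\}$ and let $\xi$ be an independent Bernoulli($r$) variable. Toss an independent coin with success probability $p\in(0,1)$. On success put $(A,B)=(X,X+\xi)$. On failure put
\[
\text{(I)}\quad(A,B)=(+\infty,-\infty),\qquad\text{or}\qquad\text{(II)}\quad(A,B)=(+\infty,X+\xi).
\]
In version (II), $X$ is a positive common factor. In both versions the dependent steps are $1$, $0$ or $-\infty$, and
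\[
\psi(0)=\frac{pr}{1-p+pr}.
\]
This runs through $[0,p]$ as $r$ runs through $[0,1]$.

A step of the independent walk is finite with probability $\pi=p^2$ in (I), and $\pi=p$ in (II). Given $n$ finite steps, $S_n^\perp$ is the sum of $\sum_{i\le n}(X_i-X_i')$ and a variable with values in $[0,n]$. The first term is symmetric and its atoms are at most $1/k$. So $\prob(S_n^\perp>0)\to\pi^n/2$ as $k\to\infty$. By \eqref{SA} and dominated convergence,
\[
1-\psi_\perp(0)\to\sqrt{1-\pi}.
\]
Version (I) proves a), and version (II) proves the first half of c).

\medskip
\noindent\textbf{Example 2: the constant $2$.}
We make ruin about equally likely at an odd and at an even time. Let $X$ be uniform on $\{1/k,2/k,\dots,1\}$. For small $q>0$, choose independently of $X$
\[
(A,B)=\begin{cases}
(X,\ 8+X+1/k)&\text{with probability }q^2,\\
(2+X,\ 6+X+1/k)&\text{with probability }q,\\
(+\infty,-\infty)&\text{otherwise.}
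\end{cases}
\]
One step of the first kind exceeds $8$, and so do two steps of the second kind. Thus $\psi(8)\ge2q^2$.

A finite step of the independent walk has the form $C+\Delta$, where $\Delta=X-X'+1/k\le1$. The values $C=8,6,4$ have probabilities $q^4,2q^3,q^2$. Ruin at the first step requires $C=8$ and $\Delta>0$. Ruin after two steps with $C=4$ requires $\Delta_1+\Delta_2>0$. By symmetry, and since all atoms are at most $1/k$,
\[
\prob(\Delta>0)\le\frac12+\frac1{2k},\qquad\prob(\Delta_1+\Delta_2>0)\le\frac12+\frac3{2k}.
\]
Any other path to ruin starts with three finite steps, or with two finite steps that do not both have $C=4$. Hence
\[
0<\psi_\perp(8)\le(1+2/k)\,q^4+O(q^5).
\]
Let $q\to0$ and then $k\to\infty$. Together with \eqref{root}, this proves b).

\medskip
\noindent\textbf{Example 3: a negative common factor.}
Let $\gamma>0$, and let $\xi,\zeta$ be independent with $\prob(\xi\le t)=t^\gamma$ and $\prob(\zeta\le t)=t$ on $[0,1]$. Put $\Theta=\lceil k\xi\rceil$ and $U=\lceil k\zeta\rceil$. For an integer $L\ge2$, let
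\[
A=L^{2U+1}-L^{2\Theta},\qquad B=L^{2\Theta}.
\]
Independently of everything else, replace $A$ by $+\infty$ with probability $1-p$. Then $\Theta$ is a negative common factor.

Suppose that the first $n$ steps are finite and that $L>2n$. The highest power of $L$ then decides the sign of the sum, so $S_n>0$ if and only if $\max_{i\le n}\Theta_i>\max_{i\le n}U_i$. The same holds for $S_n^\perp$, with $2n$ independent copies of $\Theta$ instead of $n$. Letting $L\to\infty$ and then $k\to\infty$, we find
\[
\prob(S_n>0)\to\frac{\gamma}{1+\gamma}\,p^n,\qquad\prob(S_n^\perp>0)\to\frac{2\gamma}{1+2\gamma}\,p^n.
\]
By \eqref{SA} and dominated convergence,
\[
1-\psi(0)\to(1-p)^{\gamma/(1+\gamma)},\qquad1-\psi_\perp(0)\to(1-p)^{2\gamma/(1+2\gamma)}.
\]
Given $y\in(0,1)$, choose $p$ so that the first limit is $1-y$. As $\gamma\to0$, the second tends to $(1-y)^2$. This completes c).

\medskip
\noindent\textbf{Example 4: the constant $e$.}
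Let $r>1$ and let $\eta>0$ be small. The finite values of $A$ and $B$ are $1,\dots,k$, with
\[
\prob(A\le i)=\eta r^{i-k},\qquad\prob(B\ge j)=\eta r^{1-j},\qquad1\le i,j\le k.
\]
Put $\delta=\eta^2r^{1-k}$ and $\omega=(e\log r)/r$. Give mass $\omega\delta$ to each point $(j,j)$, and no mass to other finite points. Complete the marginals using the points $(i,-\infty)$, $(+\infty,j)$ and $(+\infty,-\infty)$. This is possible for small $\eta$, since $\delta$ is of order $\eta^2$.

The pair is PQD. Indeed, $et\le e^t$ gives $\omega l\le r^{l-1}$ for $l\ge1$, and so
\[
\prob(A\le i,\ B\ge j)=\omega\delta\,(i-j+1)^+\le\delta r^{i-j}=\prob(A\le i)\,\prob(B\ge j).
\]
Summing over the values of $B^\perp$ gives $\prob(B^\perp\ge A^\perp)=\delta(1+(k-1)(1-1/r))$.

Now add $1$ to $B$. The first two steps of the independent walk are both finite with probability $\eta^4$, so
\[
\psi(0)\ge k\omega\delta,\qquad\psi_\perp(0)\le\delta\bigl(1+(k-1)(1-1/r)\bigr)+\eta^4.
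\]
As $\eta\to0$ and then $k\to\infty$, the ratio of these bounds tends to $e\log r/(r-1)$. Letting $r\downarrow1$ proves d).

\medskip
\noindent\textbf{Example 5: the logarithm.}
Let $r>1$, $\delta=r^{-k}$ and $\varphi(l)=\delta r^{\max(l,0)}$. Define a pair on $\{0,\dots,k\}^2$ by
\[
\prob(A\le i,\ B\ge j)=\varphi(i-j).
\]
This puts mass $\delta$ at $(0,k)$. At $(i,j)$ with $i\ge1$ and $j\le k-1$ it puts mass
\[
\varphi(i-j)-2\varphi(i-j-1)+\varphi(i-j-2),
\]
which is non-negative by convexity and vanishes for $i\le j$. There is no other mass, and the total is $\varphi(k)=1$. The marginals are $\prob(A\le i)=r^{i-k}$ and $\prob(B\ge j)=r^{-j}$. Their product is $\delta r^{i-j}\le\varphi(i-j)$, so the pair is NQD. Also
\[
\prob(B\ge A)=\delta,\qquad\prob(B^\perp\ge A^\perp)=\delta\bigl(1+k(1-1/r)\bigr).
\]

Add $1$ to $B$, and independently replace $A$ by $+\infty$ with probability $1-p$. The pair remains NQD. Ruin requires a positive step before the first infinite one, so
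\[
p\delta\le\psi(0)\le\frac{p\delta}{1-p},\qquad\psi_\perp(0)\ge p\delta k(1-1/r).
\]
Consequently
\[
\frac{\psi_\perp(0)}{\psi(0)\log(1/\psi(0))}\ge\frac{(1-p)\,k\,(1-1/r)}{k\log r+\log(1/p)}.
\]
Let $k\to\infty$, and then $p\downarrow0$ and $r\downarrow1$. This proves e), and completes the proof of Theorem \ref{T4}.\qed

\medskip
\noindent\textbf{The symmetric mixed Erlang family.}
The Erlang mixtures above are more general than the pairs in \eqref{erlang}. For negative correlation, the tails fail to be ordered already under the exact hypothesis of \cite{BBR}, Theorem 4.

\begin{Proposition}
There is a pair $(A,B)_-$ of the form \eqref{erlang}, with $M\stackrel d=K+1-M$ and load $2/3$, such that
\[
\psi(1)<0.02\qquad\text{and}\qquad\psi_\perp(1)>0.021.
\]
\end{Proposition}

\begin{proof}
Let $\xi$ take each of the values $\pm3$ with probability $\eta=0.01$, and each of $\pm1$ with probability $h=0.49$. Put
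\[
M=N(5-\xi),\qquad K=10N-1,\qquad\lambda=N/3,\qquad\mu=N/2.
\]
Then $M$ is symmetric, $\E A=15$ and $\E B=10$. As $N\to\infty$, the pair converges in distribution to $(15-3\xi,\,10+2\xi)$, and the moment generating functions converge too. The limiting steps are $5\xi-5$ in the dependent model and $3\xi+2\xi'-5$ in the independent one, where $\xi'$ is an independent copy of $\xi$. Both are even integers, so neither walk visits $1$. By Lemma \ref{A4}, it suffices to prove the two inequalities for the limiting walks.

The dependent steps are $10,0,-10,-20$, with probabilities $\eta,h,h,\eta$. This walk moves up by at most one lattice point at a time, so $z=\psi(1)<1$ satisfies
\[
z=\eta+hz+hz^2+\eta z^3.
\]
Dividing out the root $z=1$ leaves $z=2\eta(1-z^2)<0.02$.

The independent walk takes each of the steps $0$ and $-4$ with probability at least $h^2$. It takes each of the steps $2$, $4$ and $6$ with probability at least $\eta h$. Count only the paths which, apart from zero steps, start with $2$, $4$ or $6$, or with $-4$ followed by $6$. This gives
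\[
\psi_\perp(1)\ge\frac{3\eta h}{1-h^2}+\frac{\eta h^3}{(1-h^2)^2}>0.021.\qedhere
\]
\end{proof}

\begin{remark}
We leave three questions open, all for $u>0$. For arbitrary dependence we have found the best constant in \eqref{root}, but not the whole attainable set. We do not know whether the logarithm on the left of \eqref{pqdu} can be removed. Finally, we have proved \eqref{nqd} only at $u=0$.
\end{remark}

\section*{Appendix}

\begin{ATheorem}[Sparre Andersen, Spitzer; \cite{Fe}, Ch.~XII and XVIII, \cite{As}, Ch.~VIII]\label{A1}
Let $(S_n)$ be a random walk with negative mean, and $\tau=\inf\{n:S_n>0\}$. Then $\sum_n\prob(S_n>0)/n<\infty$, and for $|z|\le1$, $s\ge0$,
\[
1-\E\bigl[z^\tau e^{-sS_\tau};\tau<\infty\bigr]=\exp\Bigl(-\sum_{n\ge1}\frac{z^n}n\,\E\bigl[e^{-sS_n};S_n>0\bigr]\Bigr).
\]
Let $G$ be the defective law of $S_\tau$. The maximum of the walk has law $(1-\prob(\tau<\infty))\sum_{k\ge0}G^{*k}$. This law is compound Poisson, and its L\'evy measure on $(0,\infty)$ is
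\[
\sum_{n\ge1}\frac1n\prob(S_n\in\cdot\,)=\sum_{k\ge1}\frac1kG^{*k}.
\]
\end{ATheorem}

\begin{ATheorem}[Harris inequality; \cite{LP}, Theorem 20.4]\label{A2}
Let $F_1$ and $F_2$ be bounded functionals of a Poisson process with finite intensity measure. If neither increases when a point is added, then $\E[F_1F_2]\ge\E F_1\,\E F_2$.
\end{ATheorem}

\begin{ALemma}\label{A3}
For a random walk with negative mean and every $u\ge0$,
\[
\frac{\psi(u)}{\log(e/\psi(u))}\le\Lambda(u)\le-\log\bigl(1-\psi(u)\bigr).
\]
\end{ALemma}

\begin{proof}
The compound Poisson variable of Theorem \ref{A1} is at most $u$ only if it has no jump larger than $u$. Hence $1-\psi(u)\le e^{-\Lambda(u)}$.

For the lower bound we may assume that $\psi(0)=e^{-a}$ with $0<a<\infty$. Let $H_1,H_2,\dots$ be i.i.d.\ with law $e^aG$, and $N=\min\{k:H_1+\dots+H_k>u\}$. Theorem \ref{A1} gives
\[
\psi(u)=\E e^{-aN},\qquad\Lambda(u)=\E\sum_{k\ge N}\frac{e^{-ak}}k.
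\]
By comparison with an integral and Jensen's inequality,
\[
\sum_{k\ge N}\frac{e^{-ak}}k\ge\int_N^\infty\frac{e^{-at}}t\,{\rm d}t=e^{-aN}\int_0^\infty\frac{e^{-s}}{aN+s}\,{\rm d}s\ge\frac{e^{-aN}}{1+aN}=\ell(e^{-aN}),
\]
where $\ell(z)=z/\log(e/z)$. The derivative $\ell'(z)=1/\log(e/z)+1/\log^2(e/z)$ increases on $(0,1]$. So $\ell$ is convex, and $\Lambda(u)\ge\ell(\psi(u))$.
\end{proof}

\begin{ALemma}\label{A4}
Let $Y$ be finitely supported with $\E Y<0$. Suppose that the walk with steps $Y$ satisfies $\prob(S_n=u)=0$ for all $n\ge1$, where $u\ge0$. Let $Y_N\to Y$ in distribution, with $\E e^{sY_N}\to\E e^{sY}$ for each $s>0$. Then the ruin probabilities at $u$ converge.
\end{ALemma}

\begin{proof}
For fixed $n$, the event $\{\max_{1\le k\le n}S_k>u\}$ is a continuity set for the limit, so its probability converges. Choose $s>0$ and $r<1$ with $\E e^{sY}<r$. For large $N$ we also have $\E e^{sY_N}<r$. By Markov's inequality, ruin after time $n$ then has probability at most $\sum_{k>n}r^k$, uniformly in such $N$ and for the limit.
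\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{Lapprox}}]
We modify the template in three steps. The arguments apply to both walks.

First replace $+\infty$ by $R^2$ and $-\infty$ by $-R$. Choose $R_0\ge1$ so that for $R\ge R_0$ this preserves the order of the values and makes the drift negative. Before the first infinite step the walk is unchanged. From that step on,
\[
S_n^{(R)}\le W^{(R_0)}-(R-R_0).
\]
Hence, almost surely, $W^{(R)}=W$ for all large $R$, and the ruin probabilities converge. Also $\prob(S_n^{(R)}>0)$ decreases to $\prob(S_n>0)$. So \eqref{SA} passes to the limit by dominated convergence.

Next, for a fixed large $R$, subtract a small $\eta\in(0,1)$ from $B$. Ruin is defined by a strict inequality, so as $\eta\downarrow0$ the ruin probabilities increase to their previous values. By excluding countably many $\eta$ we ensure that neither walk visits $u$ at a time $n\ge1$. Now add the same constant to $A$ and $B$; this changes neither walk. The constant $R+1$ makes all values positive and gives a load of order $1/R$. The load increases continuously to $1$ with the constant. For large $R$ we can therefore make it equal to $\rho$.

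Finally, replace $(A,B)$ by $(AE_N,BE_N')$. Here $E_N$ and $E_N'$ are Erlang variables of order $N$ and mean $1$, independent of each other and of $(A,B)$. The result is an Erlang mixture with load $\rho$. By Lemma \ref{A4}, its ruin probabilities at $u$ converge as $N\to\infty$.

Each step applies non-decreasing maps to $A$ and to $B$ separately, with independent randomization for the two components. Such maps preserve all four dependence properties.
\end{proof}

\end{document}
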